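# The Pre-log Region of the $K$-user Nonlinear Schrödinger WDM Channel with Anomalous Dispersion, Receiver Noise and Nonzero Spectral Leakage

Claude

*Autonomous unpublished manuscript*

**Abstract.** The rates of conventional wavelength division multiplexed (WDM) systems stop growing with power because the Kerr effect couples the users. Existing inner bounds on the capacity region describe this coupling through approximate models. In this paper, we study the $K$-user interference channel defined by the nonlinear Schrödinger equation itself, for one single-polarization span with anomalous dispersion and with noise added only at the receivers. The users do not cooperate, each transmitter has peak power $P$, and each receiver sees only its own band.

We show that if each transmitter may emit a positive power outside its band, however small, then all $K$ users can simultaneously achieve $(1-o(1))\log P$ bit/sym as $P\to\infty$. This matches the outer bound, so the pre-log region is the unit cube. For strictly band-limited transmitters, we show that all users can simultaneously achieve pre-log $1/2$, and we leave its optimality open. Time-sharing between single-user strategies gives a symmetric pre-log of at most $1/K$.

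In both schemes, a constant-amplitude wave sent by one user turns the fiber into a phase modulator driven by exponentially weak data signals. The results are asymptotic and rely on a noiseless fiber input.

## I. Introduction

In a wavelength division multiplexing (WDM) system, independent users share one fiber through disjoint frequency bands. The field obeys the nonlinear Schrödinger equation (NLSE). Its Kerr term causes self-phase modulation (SPM), cross-phase modulation (XPM) and four-wave mixing (FWM), all of which interact with dispersion. A user that has access only to its own band cannot undo these effects by backpropagation.

When the resulting interference is treated as noise, the rates of conventional signals peak at a finite power [1], [2]. This peak is called the nonlinear Shannon limit, although it has not been shown to limit capacity [3]. The standard upper bound is the capacity of the linear channel [4]. It is therefore natural to ask whether nonlinear interference alone keeps independent users from approaching that bound.

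This question concerns the *capacity region*, which has been studied for simplified models. Taghavi, Papen and Siegel [5] considered weak nonlinearity and joint detection. Agrell and Karlsson [6] showed that the capacity of one user depends strongly on the assumed behavior of the others. Ghozlan and Kramer [7] achieved pre-log 1 for two and three users by interference focusing. Their models have no FWM and no dispersion within the bands, and the three-user result needs rational XPM coefficients.

Our starting point is the work of Ramachandran, Liga, Barreiro and Alvarado [8], recently extended to average power constraints in [9]. For a first-order perturbative XPM model, they found that a user is best served when its interferers send constant-amplitude signals at full power. They obtained a cuboidal outer bound and a time-sharing inner bound. Their model does not conserve energy, and the help given by the interferers comes from that defect. Two questions remain: does a constant-amplitude interferer help in the NLSE, and must the users take turns to benefit from it?

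In this paper, we answer both questions at high power. As in [8], we consider one single-polarization span with anomalous dispersion and no signal-noise interaction. We keep dispersion, SPM, XPM and FWM to all orders. Our main contributions are twofold.

(i) If any positive out-of-band emission is allowed, the pre-log region is $[0,1]^K$ (Theorem 2).

(ii) If the transmitters are strictly band-limited, all users can simultaneously achieve pre-log $1/2$ with linear modulation and filtering (Theorem 3).

We are not aware of an earlier result for the dispersive NLSE in which the high-power sum pre-log of independent users grows with $K$.

Several ingredients are known. A continuous wave amplifies its sidebands through modulation instability [10], and parametric gain in the transmission fiber was demonstrated in [11]. Kramer [12, App. G] used intensity-to-phase conversion to increase the capacity of a dispersionless single-user channel. Our change of variables is due to Grenier [13], and the use of analytic norms in the semiclassical limit goes back to Gérard [14]. What we add is a description of the high-power fiber as a modulator that is local in time, uniformly in the block length, and a scheme that uses this locality to decouple the users.

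*Notation convention:* Logarithms are to base 2, $\jmath=\sqrt{-1}$, and $x=x^R+\jmath x^I$. We write $\langle f,g\rangle=\int f\bar g\,dt$ and $\|f\|_{H^1}^2=\|f\|_2^2+\|f'\|_2^2$. The *spectrum* of $f$ is the support of its Fourier transform $\hat f$, in angular frequency. Subscripts $t$ and $z$ denote derivatives. Unless stated otherwise, constants $C$ do not depend on the power, the block length or the messages.

*Paper Organization:* Sec. II describes the model. Sec. III states and discusses the bounds, and Sec. IV concludes the paper. The proofs are in the appendices.

## II. Preliminaries

### A. System Model

The loss-normalized field in a span of length $L>0$ satisfies

$$
A_z=\frac{\jmath}{2}\beta_2A_{tt}-\jmath\gamma e^{-\alpha z}|A|^2A, \tag{1}
$$

where $\gamma>0$ and $\alpha\ge0$. We assume $\beta_2<0$, as in standard single mode fiber. An amplifier at $z=L$ compensates for the loss and adds noise.

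We take the symbol period as the unit of time, conjugate the field, and rescale $z$ and $A$. Then (1) becomes

$$
A_z=\frac{\jmath}{2}A_{tt}+\jmath\lambda(z)^2|A|^2A,\qquad \lambda(z)\triangleq e^{-\alpha z/2}. \tag{2}
$$

This does not affect pre-logs. By the standard theory of the one-dimensional cubic equation [15], every input in $H^1(\mathbb R)$ gives a unique $H^1$ solution on $[0,L]$, and $\|A(\cdot,z)\|_2$ is conserved.

### B. Channel Model

There are $K\ge2$ users. User $k$ owns the band $\mathcal B_k=[\omega_k-\pi,\omega_k+\pi]$, where $\omega_k=\omega_1+(k-1)\Omega$ and $\Omega\ge2\pi$. Guard bands are thus allowed but not required. Let

$$
g_{k,i}(t)=\operatorname{sinc}(t-i)e^{\jmath\omega_kt},\qquad \operatorname{sinc}t=\frac{\sin\pi t}{\pi t}.
$$

The fiber input is $A(\cdot,0)=\sum_kX_k$, and receiver $k$ observes

$$
Y_k[i]=\langle A(\cdot,L),g_{k,i}\rangle+N_k[i],\qquad i=1,\dots,n. \tag{3}
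$$

The $N_k[i]$ are independent circularly symmetric Gaussian variables of variance $2\sigma^2>0$. We consider two kinds of transmitters.

**Definition 1 (Masked Transmitters).** The waveform $X_k\in H^1$ vanishes outside $[0,n]$, satisfies $|X_k(t)|^2\le P$ for all $t$, and has energy at most $n\eta$ outside $\mathcal B_k$. We call $\eta>0$ the *leakage*.

**Definition 2 (Nyquist Transmitters).** The waveform is $X_k=\sum_{i=1}^nx_k[i]g_{k,i}$, with $|x_k[i]|^2\le P$.

A nonzero time-limited waveform always has some leakage, and Definition 1 is in the spirit of the classical models in [16]. Definition 2 is the peak constraint of [8] with strictly band-limited sinc pulses.

### C. Information-theoretic Preliminaries

Encoder $k$ maps a message $M_k$, uniform on $\{1,\dots,\lceil2^{nR_k}\rceil\}$, to an allowed waveform $X_k$. The messages are independent. Decoder $k$ estimates $M_k$ from $Y_k^n$ alone. As usual [17], all terminals know the channel and share a time and phase reference.

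**Definition 3 (Capacity Region).** The region $\mathcal C_K(P)$ is the closure of the set of tuples $(R_1,\dots,R_K)$ for which the probability that some decoder errs can be made to vanish as $n\to\infty$.

**Definition 4 (Pre-log Region).** The region $\mathcal D_K$ is the closure of the set of tuples $(d_1,\dots,d_K)$ such that $(d_1,\dots,d_K)\log P\in\mathcal C_K(P)$ for all sufficiently large $P$.

The fiber, the bands and $\sigma^2$ stay fixed as $P$ grows.

## III. Main Results

Sec. III-A records an outer bound. Sec. III-B gives the inner bounds, and Sec. III-C discusses their scope.

### A. Capacity Region Outer Bounds

The following bound is the energy argument of [4] applied to each receiver.

**Theorem 1.** *For either kind of transmitter, every tuple in $\mathcal C_K(P)$ satisfies*

$$
R_k\le\log\left(1+\frac{K^2P}{2\sigma^2}\right),\qquad k=1,\dots,K. \tag{4}
$$

*In particular, $\mathcal D_K\subseteq[0,1]^K$.*

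*Proof:* See Appendix A. ∎

### B. Capacity Region Inner Bounds

Fix $\epsilon\in(0,1/10)$. In addition to its data, user 1 sends a *pump* of amplitude $c\triangleq\sqrt P/2$, at a frequency $\omega_0$ that lies $\epsilon$ above the lower edge of its band.

We move the origin of frequency to the pump. This is permitted because (2) is invariant under $A\mapsto A(t-\omega_0z,z)e^{\jmath(\omega_0t-\omega_0^2z/2)}$. The only effects on (3) are known phase factors and a fixed delay.

Let $\ell=n^{3/4}$ and $\mathcal I_r=[r\ell,n-r\ell]$. The pump envelope is a smooth function $\chi$ with values in $[0,1]$. It is supported in $\mathcal I_1$, equals 1 on $\mathcal I_2$, and has $r$-th derivative $O(\ell^{-r})$.

We call a waveform $\Theta$ *admissible* if its spectrum lies in $[\epsilon,\log^2c]$ and

$$
|\Theta(t)|\le c^{-\epsilon}\bigl(1+\operatorname{dist}(t,\mathcal I_4)\bigr)^{-2}. \tag{5}
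$$

Such a waveform extends to an entire function of $t$. Let $S(z)\triangleq c\int_z^L\lambda(y)\,dy$. The *pre-emphasis* of $\Theta$ is

$$
u(t)\triangleq-2\jmath e^{\alpha L/4}\,\Theta'(t+\jmath S(0)). \tag{6}
$$

This is the output of the linear filter $2e^{\alpha L/4}\omega e^{-S(0)\omega}$, so each user can apply it separately. If the spectrum of $\Theta$ lies above $\omega_{\min}$, then for large $c$,

$$
|u(t)|\le e^{-\omega_{\min}S(0)},\qquad |u(t)|+|u'(t)|\le C_c\bigl(1+\operatorname{dist}(t,\mathcal I_4)\bigr)^{-2}, \tag{7}
$$

where $C_c$ may depend on $c$. The first bound follows from Bernstein's inequality and the maximum principle. The second holds because $u$ is the convolution of $\Theta$ with a Schwartz function.

Our key lemma says that the pumped fiber is a phase modulator with a local characteristic.

**Lemma 1.** *Let $r_0=\lceil2/\epsilon\rceil$. There is a polynomial $\Phi(\Theta)$ in $\Theta,\Theta',\dots,\Theta^{(r_0)}$, equal to $\Theta$ plus terms of degree at least two and depending only on $\epsilon,\alpha,L$, with the following property.*

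*Let $c$ be sufficiently large, and let $n$ be sufficiently large given $c$. Suppose that $\Theta$ is admissible, $u$ is its pre-emphasis, and*

$$
\|A(\cdot,0)-c\chi-u\|_{H^1}\le n^{-1/2}. \tag{8}
$$

*Then there is a real function $\phi$ with $|\phi'|\le1/c$ such that*

$$
\left|A(t,L)-c\,e^{\jmath\phi(t)}e^{2\jmath\operatorname{Re}\Phi(\Theta)(t)}\right|\le1,\qquad t\in\mathcal I_2. \tag{9}
$$

*Proof:* See Appendix B. ∎

We write

$$
F(\Theta)\triangleq e^{2\jmath\operatorname{Re}\Phi(\Theta)}-1. \tag{10}
$$

**Example 1 (Lossless fiber).** For $\alpha=0$, the proof gives $\Phi(\Theta)=\Theta-\frac34L(\Theta')^2+\cdots$. Thus $F$ is nonlinear, and both the Kerr effect and dispersion shape it. However, its value at time $t$ depends only on finitely many derivatives of $\Theta$ at $t$.

We next fix the pulses that carry the data. Let $\tau=1/(1-\epsilon)$. Choose a Schwartz function $\varphi$ with spectrum in $[-\pi+2\epsilon,\pi-2\epsilon]$ whose shifts by multiples of $\tau$ are orthonormal. A smooth root-Nyquist pulse will do. Put

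$$
\varphi_{k,i}(t)=\varphi(t-i\tau)e^{\jmath\omega_kt},\qquad i\in\mathcal J\triangleq\{i\in\mathbb Z:i\tau\in\mathcal I_5\}.
$$

These pulses are orthonormal and have spectra in $[\epsilon,W_0)$, where $W_0\triangleq K\Omega$.

**Lemma 2.** *Let $c$ be large, let $|\Gamma|\le c$, and let $\mathcal S$ be a set of users. Suppose that, for all large $n$, each user $k\in\mathcal S$ can map every sequence $(s_k[i])_{i\in\mathcal J}$ in the unit disc to an allowed waveform, while the other users send fixed allowed waveforms. Suppose that the resulting input always satisfies (8) for some admissible $\Theta$ with*

$$
\bigl|c\,\langle F(\Theta),\varphi_{k,i}\rangle-\Gamma s_k[i]\bigr|\le C,\qquad k\in\mathcal S,\ i\in\mathcal J. \tag{11}
$$

*Then all users in $\mathcal S$ can simultaneously achieve at least $(1-\epsilon)^3\log|\Gamma|^2-C'$ bit/sym, where $C'$ does not depend on $P$.*

*Proof:* See Appendix C. ∎

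Our main result is stated next.

**Theorem 2.** *Consider the channel (2)–(3) with masked transmitters and any leakage $\eta>0$. For every $d\in(0,1)$ and all sufficiently large $P$,*

$$
[0,d\log P]^K\subseteq\mathcal C_K(P).
$$

*Consequently, $\mathcal D_K=[0,1]^K$. The same holds if $\eta=e^{-\kappa\sqrt P}$ for any fixed $\kappa>0$.*

*Proof:* See Appendix D. ∎

In the proof, each user drives the modulator with a fast pulse train whose spectrum lies outside the WDM bands. The $K$ trains are interleaved in time. Since $F$ is local, their effects add with negligible cross terms.

Each user then chooses the envelope of its own train so that its contribution to $F$ carries its data in its own band and is invisible to the other receivers. This requires no knowledge of the other messages. By (7), the trains are launched with exponentially small power, so they satisfy the mask.

**Remark 1.** Theorem 2 also holds if the out-of-band energy of each codeword is limited to a fraction $\eta$ of that codeword's own energy. See the end of Appendix D.

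Nyquist transmitters cannot launch these trains. For them, the linear term of $F$ gives the following bound.

**Theorem 3.** *For the channel (2)–(3) with Nyquist transmitters,*

$$
[0,\tfrac12]^K\subseteq\mathcal D_K\subseteq[0,1]^K.
$$

*Moreover, the $\lfloor K/2\rfloor$ users with $k\ge K/2+1$ can simultaneously achieve pre-log $2/3$ when the others send no data.*

*Proof:* See Appendix E. ∎

### C. Discussion

By Theorem 1, time-sharing between strategies that serve one user at a time has sum pre-log at most 1. Theorems 2 and 3 give $K$ and at least $K/2$, respectively. Two features of the bounds in [8] therefore survive in the NLSE. A strong constant-amplitude signal does help the other users, and with masked transmitters the capacity region is a cuboid to leading order. The help now comes from parametric gain, and each side of the cuboid has pre-log 1 rather than the perturbative value 3.

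These are statements about the model, and they have three limitations.

1. The data are launched at exponentially small amplitudes. Transmitter noise, quantum noise or noise from inline amplifiers would be amplified along with them and would defeat both schemes.
2. We give no estimate of the power at which the bounds become useful. We also neglect Brillouin scattering, Raman scattering and higher-order dispersion.
3. In Theorem 2, the data enter the fiber through the permitted leakage, at frequencies up to $O(\log P)$. We do not know whether full pre-log is possible without leakage.

Within the model, the conclusion is definite: SPM, XPM, FWM and dispersion do not make the capacity region saturate, even when the users are independent and strictly band-limited. A proof of a nonlinear Shannon limit must use some further impairment.

## IV. Conclusions

We studied the $K$-user WDM interference channel defined by the single-span NLSE with anomalous dispersion and receiver noise. With any positive spectral leakage, its pre-log region equals that of $K$ separate linear channels. With strictly band-limited transmitters, its sum pre-log lies between $K/2$ and $K$. Future work includes closing this gap and determining the effect of signal-noise interaction on the region.

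## Appendix A: Proof of Theorem 1

Both kinds of transmitters satisfy $\|X_k\|_2^2\le nP$. Bessel's inequality and energy conservation give $\sum_i|\langle A(\cdot,L),g_{k,i}\rangle|^2\le K^2nP$. Hence

$$
nR_k-o(n)\overset{(a)}{\le}I(M_k;Y_k^n)\overset{(b)}{\le}h(Y_k^n)-h(N_k^n)\overset{(c)}{\le}n\log\left(1+\frac{K^2P}{2\sigma^2}\right),
$$

where (a) is Fano's inequality, (b) follows by conditioning on all the messages, and (c) holds because Gaussian vectors maximize entropy under an energy constraint. ∎

## Appendix B: Proof of Lemma 1

Put $\delta=c^{-\epsilon}$ and $W=\log^2c$. Steps 1–5 treat the solution $A_\infty$ with input $c+u$. Step 6 truncates the pump.

*Step 1: Change of variables.* Let $\zeta(z)=\int_0^z\lambda^2$. Following [13], write

$$
A_\infty=(c+b)e^{\jmath(\theta+c^2\zeta)},\qquad b(\cdot,0)=u,\qquad\theta(\cdot,0)=0,
$$

with $b$ complex and $\theta$ real. Substitution shows that $A_\infty$ solves (2) provided that

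$$
b_z=\tfrac{\jmath}{2}b_{tt}-\theta_tb_t-\tfrac12\theta_{tt}(c+b),\qquad
\theta_z=-\tfrac12\theta_t^2+\lambda^2(2cb^R+|b|^2). \tag{12}
$$

Differentiate the second equation in $t$. The real vector $V=(\theta_t/(2\lambda),\,b^R,\,b^I)$ then satisfies

$$
V_z=c\lambda HV_t+\mathsf MV+\lambda B(V,V_t), \tag{13}
$$

where

$$
\begin{aligned}
Hx&=(x_2,\,-x_1,\,0),\\
\mathsf Mx&=\tfrac12(\alpha x_1,\,-\partial_t^2x_3,\,\partial_t^2x_2),\\
B(x,y)&=(-2x_1y_1+x_2y_2+x_3y_3,\ -2x_1y_2-x_2y_1,\ -2x_1y_3-x_3y_1).
\end{aligned}
$$

We extend $B$ bilinearly to complex vectors. The matrix $\jmath H$ is Hermitian. Its eigenvectors $\mathbf e_\pm=(1,\mp\jmath,0)$ and $\mathbf e_0=(0,0,1)$ have eigenvalues $\pm1$ and $0$. Direct calculation gives

$$
B(\mathbf e_+,\mathbf e_+)=-3\mathbf e_+,\qquad
\mathsf M(\mathbf e_+Q)=\tfrac\alpha4(\mathbf e_++\mathbf e_-)Q-\tfrac{\jmath}{2}\mathbf e_0Q_{tt}. \tag{14}
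$$

*Step 2: Norms.* For band-limited $f\in L^2$, define

$$
\|f\|=\sup_s\|f\|_{H^1(s,s+1)}+n^{-1/2}\|f\|_{H^1(\mathbb R)},\qquad
\|f\|_z=\sup_{|y|\le S(z)}\|f(\cdot+\jmath y)\|.
$$

Sobolev's inequality on unit intervals gives $\sup|f|\le C\|f\|$ and $\|fg\|\le C\|f\|\|g\|$.

A filter $\mathsf T_m$ with scalar or matrix frequency response $m$ satisfies

$$
\|\mathsf T_mf\|\le C\max_{0\le l\le2}\sup_\omega|m^{(l)}(\omega)|\cdot\|f\|. \tag{15}
$$

For the global part of the norm, this is Plancherel's theorem. For the local part, cut $f$ into pieces $f_i$ supported on $[i,i+1]$. By Plancherel's theorem, $\|(1+(t-i)^2)\mathsf T_mf_i\|_2$ is at most $C\|f_i\|_2$ times the maximum in (15). Sum over $i$ on a given unit interval, and repeat the argument for $f'$.

In particular, if $f$ has spectrum in $[-\nu,\nu]$ with $\nu\ge1$, then $\|f'\|\le C\nu\|f\|$. The product, filter and derivative bounds also hold for $\|\cdot\|_z$.

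*Step 3: The linear propagator.* For $z'\le z$, let $U(z,z')$ be the propagator of $V_z=c\lambda HV_t+\mathsf MV$. Let $U_0(z,z')$ be the propagator without $\mathsf M$, and put $\Delta=S(z')-S(z)$. We claim that if $f$ has spectrum in $[-\nu,\nu]$ with $\nu\ge1$, then

$$
\|U(z,z')f\|_z\le C\bigl(1+\nu(z-z')\bigr)^2\|f\|_{z'}. \tag{16}
$$

Use a fixed smooth partition of unity to split $f$ into parts with spectra in $[-2,2]$, $[1,\infty)$ and $(-\infty,-1]$.

The operator $U_0$ shifts the argument of the $\mathbf e_\pm$ component by $\mp\jmath\Delta$ and fixes the $\mathbf e_0$ component. Hence $\|U_0f\|_z\le C\|f\|_{z'}$. On the first part $\mathsf M$ is bounded, so (16) follows from Duhamel's formula and Gronwall's inequality.

For the second part, consider a complex frequency $\omega=x+\jmath y$ with $x\ge0$. The Hermitian part of the symbol of $c\lambda H\partial_t+\mathsf M$ has norm at most $c\lambda x+|xy|+\alpha/2$. The symbol $\hat U$ of the propagator is entire in $\omega$, and therefore

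$$
|e^{-\omega\Delta}\hat U(\omega)|\le e^{(|xy|+\alpha/2)(z-z')}.
$$

The right side is at most $C$ on every disc of radius $(1+\nu(z-z'))^{-1}$ centered in $[1,2\nu]$. By Cauchy's estimates, $e^{-\omega\Delta}\hat U$ and its first two derivatives are at most $C(1+\nu(z-z'))^2$ on that interval.

Apply (15) to this symbol, multiplied by the partition function and by a smooth cutoff between $\nu$ and $2\nu$. The remaining factor $e^{\omega\Delta}$ is the shift by $-\jmath\Delta$, which maps $\|\cdot\|_{z'}$ to $\|\cdot\|_z$ with norm at most 1. The third part is treated symmetrically. This proves (16).

*Step 4: A convergent series.* Define $V_1(z)=U(z,0)V(0)$ and

$$
V_r(z)=\int_0^zU(z,z')\,\lambda(z')\sum_{l=1}^{r-1}B(V_l,\partial_tV_{r-l})(z')\,dz',\qquad r\ge2.
$$

Each $V_r$ is real and has spectrum in $[-rW,rW]$. By (5) and Bernstein's inequality, $\|\Theta'\|\le CW^2\delta$. Moreover, if $G$ has spectrum in $[\epsilon,\infty)$, then (15) gives

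$$
\|G(\cdot+\jmath s)\|\le Ce^{-\epsilon s/4}\|G\|,\qquad s\ge0. \tag{17}
$$

Together with (6), this shows that $\|V(0)\|_0\le CW^2\delta$.

For $\nu=rW$, the factor in (16) is at most $CW^2e^{2r(z-z')}$. The derivative in $B$ costs a factor $CrW$, and

$$
\int_0^zr\,e^{2r(z-z')}e^{3rz'}dz'\le e^{3rz}.
$$

By induction, $\|V_r\|_z\le a_re^{3rz}$, where $a_1=CW^4\delta$ and $a_r=CW^3\sum_{l=1}^{r-1}a_la_{r-l}$. This is the Catalan recursion, so $a_r\le(4CW^3)^{r-1}a_1^r$. For large $c$, we obtain

$$
\|V_r\|_z\le(CW^7\delta)^r\le c^{-\epsilon r/2}. \tag{18}
$$

Thus $V=\sum_rV_r$ converges, together with all its $t$-derivatives, and solves (13).

Read $b$ from the last two components of $V$, and let $q$ be $2\lambda$ times the first. Define $\theta$ by integrating the second equation of (12) in $z$, with $q$ in place of $\theta_t$. Then $\theta_t=q$, because both vanish at $z=0$ and have the same $z$-derivative. Hence (12) holds.

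*Step 5: The leading terms.* In this step, $\lesssim$ hides constants and powers of $\log c$. For a $\mathbb C^3$-valued $G$ with spectrum in $[\epsilon,r_0W]$, put

$$
[G]_z(t)\triangleq2\operatorname{Re}G(t+\jmath S(z)),\qquad t\in\mathbb R.
$$

Its continuation to $t+\jmath y$ is $G(t+\jmath(S+y))+\overline{G(t+\jmath(S-y))}$. By (17), $\|[G]_z\|_z\le C\|G\|$. In a product of one conjugated and one unconjugated term, the two imaginary shifts add up to $2S(z)$. Hence

$$
\bigl\|B([G_1]_z,[G_2]_z)-[B(G_1,G_2)]_z\bigr\|_z\le Ce^{-\epsilon S(z)/2}\|G_1\|\|G_2\|. \tag{19}
$$

Now suppose that $G$ takes values in the span of $\mathbf e_-$ and $\mathbf e_0$. Then $U_0(z,z')[G]_{z'}=[\tilde G]_z$, where $\tilde G$ is obtained by shifting the arguments of these two components by $2\jmath\Delta$ and $\jmath\Delta$. By (17), the norm of $[\tilde G]_z$ is at most $Ce^{-\epsilon\Delta/4}\|G\|$.

Since $\Delta\ge c\lambda(L)(z-z')$, the integral of $e^{-\epsilon\Delta/4}$ over either $z$ or $z'$ is at most $C/c$. Combining (16) with

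$$
U(z,z')=U_0(z,z')+\int_{z'}^zU(z,y)\,\mathsf M\,U_0(y,z')\,dy,
$$

we obtain, for such $G$,

$$
\|U(z,z')[G]_{z'}\|_z\lesssim\bigl(e^{-\epsilon\Delta/4}+1/c\bigr)\|G\|. \tag{20}
$$

Define $\Phi_1(t,z)=e^{\alpha(L-z)/4}\Theta(t)$. For $r\ge2$, define $\Phi_r$ by

$$
\partial_z\Phi_r=-\frac\alpha4\Phi_r-\frac34\sum_{l=1}^{r-1}\partial_t\Phi_l\,\partial_t\Phi_{r-l},\qquad\Phi_r(\cdot,0)=0.
$$

By induction, $\Phi_r$ is a homogeneous polynomial of degree $r$ in $\Theta,\dots,\Theta^{(r-1)}$. Its coefficients depend only on $z,\alpha,L$, and its spectrum lies in $[\epsilon,rW]$. We set

$$
\Phi(\Theta)\triangleq\sum_{r=1}^{r_0}\Phi_r(\cdot,L).
$$

For $r\le r_0$, the functions $Q_r=\partial_t\Phi_r/(2\lambda)$ satisfy $\|Q_r\|\lesssim\delta$ and

$$
\partial_zQ_r=\frac\alpha4Q_r-3\lambda\sum_{l=1}^{r-1}Q_l\,\partial_tQ_{r-l}.
$$

Let $\tilde V_r=V_r-[\mathbf e_+Q_r]_z$. Using $S'=-c\lambda$, $H\mathbf e_+=-\jmath\mathbf e_+$ and (14), we find

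$$
\begin{aligned}
(\partial_z-c\lambda H\partial_t-\mathsf M)\tilde V_r
={}&\bigl[\tfrac\alpha4\mathbf e_-Q_r-\tfrac{\jmath}{2}\mathbf e_0\partial_t^2Q_r\bigr]_z\\
&+\lambda\sum_{l=1}^{r-1}\Bigl\{B(V_l,\partial_tV_{r-l})-[B(\mathbf e_+Q_l,\mathbf e_+\partial_tQ_{r-l})]_z\Bigr\}.
\end{aligned} \tag{21}
$$

By (6), $u=-4\jmath Q_1(\cdot+\jmath S(0),0)$, which gives $V(0)=[(\mathbf e_+-\mathbf e_--2\mathbf e_0)Q_1]_0$. Thus $\tilde V_1(0)$ is of the form covered by (20), while $\tilde V_r(0)=0$ for $r\ge2$.

We claim that, for $r\le r_0$,

$$
\|\tilde V_r\|_z\lesssim\delta\left(1/c+e^{-\epsilon(S(0)-S(z))/4}\right). \tag{22}
$$

Use induction on $r$, and apply Duhamel's formula to (21). By (20), the initial value contributes at most the right side of (22), and the first source term contributes $\lesssim\delta/c$.

Each term in braces is a sum of an expression of the form (19) and of products that contain some $\tilde V_l$ or $\partial_t\tilde V_l$ with $l<r$. By (18), (19) and the induction hypothesis, the integral of its norm $\|\cdot\|_z$ over $[0,L]$ is $\lesssim\delta/c$. By (16), its contribution is also $\lesssim\delta/c$. This proves (22).

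At $z=L$, the bound (22) is $o(1/c)$, because $\delta$ absorbs every power of $\log c$. By (18) and the choice of $r_0$, we also have $\sum_{r>r_0}\|V_r\|_L=o(1/c)$. Consequently,

$$
\phi\triangleq\theta(\cdot,L)+c^2\zeta(L)-2\operatorname{Re}\Phi(\Theta)
$$

satisfies $|\phi'|\le1/c$ for large $c$. Also, $|b|\le1/2$ by (18). Hence $A_\infty$ satisfies (9) for all $t$, with $1/2$ on the right side.

*Step 6: The finite pump.* Now fix $c$, and allow constants to depend on it. Write

$$
\Pi_\infty=ce^{\jmath c^2\zeta},\qquad\Pi=c\chi e^{\jmath c^2\chi^2\zeta},\qquad v=A_\infty-\Pi_\infty,\qquad\mathsf N(x)=|x|^2x.
$$

By (12) and (18), $v$ and $v_t$ are bounded uniformly in $n$, and $\|v\|_{H^2}\le C\sqrt n$.

Let $\psi$ be a smooth function that vanishes on $\mathcal I_3$, equals 1 outside $\mathcal I_2$, and has $r$-th derivative $O(\ell^{-r})$. Then

$$
(\partial_z-\tfrac{\jmath}{2}\partial_t^2)(\psi v)=\jmath\lambda^2\psi\{\mathsf N(\Pi_\infty+v)-\mathsf N(\Pi_\infty)\}-\jmath\psi'v_t-\tfrac{\jmath}{2}\psi''v.
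$$

The right side has $H^1$ norm at most $C\|\psi v\|_{H^1}+C\sqrt n/\ell$. The free propagator preserves the $H^1$ norm, and $\|\psi u\|_{H^1}=O(\ell^{-3/2})$ by (7). Gronwall's inequality gives $\|\psi v\|_{H^1}=O(n^{-1/4})$ on $[0,L]$.

The function $\tilde A=\Pi+v$ has initial value $c\chi+u$. It solves (2) up to the residual

$$
-\tfrac{\jmath}{2}\Pi_{tt}+\jmath\lambda^2\bigl\{\mathsf N(\Pi_\infty+v)-\mathsf N(\Pi_\infty)-\mathsf N(\Pi+v)+\mathsf N(\Pi)\bigr\}.
$$

We have $\|\Pi_{tt}\|_{H^1}=O(\ell^{-3/2})$. The term in braces vanishes on $\mathcal I_2$. Elsewhere, it and its $t$-derivative are bounded by $C(|v|+|v_t|)$. The residual is therefore $O(n^{-1/4})$ in $H^1$.

Let $E(z)=\|A(\cdot,z)-\tilde A(\cdot,z)\|_{H^1}$. Since $\tilde A$ and $\tilde A_t$ are bounded, (8) and Duhamel's formula give

$$
E(z)\le Cn^{-1/4}+C\int_0^z(E+E^3)\,dz'.
$$

As long as $E\le1$, Gronwall's inequality gives $E=O(n^{-1/4})$. By continuity, this bound holds on all of $[0,L]$ for large $n$. Since $\tilde A=A_\infty$ on $\mathcal I_2$, (9) follows from Step 5. ∎

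## Appendix C: Proof of Lemma 2

Receiver $k$ computes

$$
Z[i]=\sum_{l=1}^nY_k[l]\langle g_{k,l},\varphi_{k,i}\rangle=\langle A(\cdot,L),\varphi^\circ_{k,i}\rangle+N'[i],\qquad i\in\mathcal J,
$$

where $\varphi^\circ_{k,i}$ is the projection of $\varphi_{k,i}$ onto the span of $g_{k,1},\dots,g_{k,n}$.

The pulse $\varphi_{k,i}$ has spectrum in $\mathcal B_k$, decays rapidly, and is centered in $\mathcal I_5$. By the sampling theorem, $\|\varphi_{k,i}-\varphi_{k,i}^\circ\|_2=O(1/n)$. A fixed delay of the sampling times does not change this estimate. The $L^1$ and $L^2$ norms of $\varphi_{k,i}$ outside $\mathcal I_2$ are also $O(1/n)$, while $\|A(\cdot,L)\|_2\le K\sqrt{nP}$.

For large $n$, it follows that

$$
\begin{aligned}
Z[i]-N'[i]&\overset{(a)}{=}c\,\bigl\langle e^{\jmath\phi}(1+F(\Theta)),\varphi_{k,i}\bigr\rangle+O(1)\\
&\overset{(b)}{=}c\,e^{\jmath\phi(i\tau)}\langle F(\Theta),\varphi_{k,i}\rangle+O(1)\\
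&\overset{(c)}{=}\Gamma e^{\jmath\phi(i\tau)}s_k[i]+O(1).
\end{aligned}
$$

Here (a) is Lemma 1. Step (b) uses $|1+F|=1$, $c|\phi(t)-\phi(i\tau)|\le|t-i\tau|$ and $\int\varphi_{k,i}=0$. Step (c) is (11). The error bounds do not depend on $P$, $n$ or the messages.

Split $\mathcal J$ into groups of $m=\lceil1/\epsilon\rceil$ consecutive indices. The first symbol of each group is a pilot equal to 1.

By Bessel's inequality, $\sum_i|N'[i]|^2\le\sum_l|N_k[l]|^2$, which is at most $3\sigma^2n$ with probability tending to one. Call a group *good* if $|N'[i]|\le C_1$ throughout it. If the constant $C_1$ is large enough, then on this event all but a fraction $\epsilon/3$ of the groups are good.

Since $|\Gamma|\le c$, the factor $\Gamma e^{\jmath\phi(i\tau)}$ changes by $O(1)$ within a group. We may assume that $|\Gamma|$ exceeds a large constant, since the claim is otherwise trivial. In a good group, dividing $Z[i]$ by the received pilot then recovers $s_k[i]$ to within $C/|\Gamma|$. The receiver can thus identify without error the points of a square grid in the unit disc with at least $|\Gamma|^2/C$ elements.

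Regard the $m-1$ data symbols of a group as one letter from an alphabet $\mathcal Q$. The Gilbert–Varshamov bound gives a code over $\mathcal Q$ with relative distance $\epsilon$ and at least $(1-\epsilon)\log|\mathcal Q|-1$ bits per letter. This code corrects all groups that are not good. The stated rate follows from $|\mathcal J|/n\to1-\epsilon$ and $(m-1)/m\ge1-\epsilon$. ∎

## Appendix D: Proof of Theorem 2

It suffices to treat $\eta=e^{-\kappa\sqrt P}$. Put $\delta=c^{-2\epsilon}$. Since $S(0)$ is a constant multiple of $\sqrt P$, we can fix a constant $\Lambda\ge4W_0$ such that

$$
(\Lambda-2W_0)S(0)\ge\kappa\sqrt P. \tag{23}
$$

*Step 1: Pulse trains.* Let $D$ be the least integer with $\cos^D(\pi/(2K))\le1/c$, so that $D=O(\log c)$. Define

$$
p_k(t)=e^{\jmath\Lambda t}\left(\frac{1+e^{\jmath(\Lambda t-2\pi k/K)}}{2}\right)^D.
$$

The frequencies of $p_k$ are $\Lambda,2\Lambda,\dots,(D+1)\Lambda$. The time average of $|p_k|^2$ is $\mu=4^{-D}\binom{2D}{D}$, which lies between $1/(2D+1)$ and 1.

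Let $\xi_*$ be the indicator of $\mathcal I_4$ convolved with a fixed real Schwartz function that has integral 1 and spectrum in $[-1,1]$. Let $\rho\in(0,1)$ be a small constant, chosen below. Let $\mathcal A$ be the set of complex arrays $a=(a_{w,i})$, indexed by $1\le w\le K$ and $i\in\mathcal J$, with $|a_{w,i}|\le\rho$. For $a\in\mathcal A$, put

$$
\xi_a=2\operatorname{Re}\sum_{w,i}a_{w,i}\varphi_{w,i},\qquad\Theta_{k,a}=\delta\,p_k\,(\xi_*+\xi_a).
$$

We have $\sup|\xi_a|\le C\rho$. The spectrum of $\Theta_{k,a}$ lies in $[\Lambda-W_0,(D+1)\Lambda+W_0]$, and its derivatives up to order $r_0$ are $O(\delta D^{r_0})=o(1)$. For large $c$, any sum of at most $K$ such waveforms is admissible.

*Step 2: One user acting alone.* Expanding (10) gives

$$
F(\Theta_{k,a})=-|\Theta_{k,a}|^2+G+O\bigl(\delta^3D^{3r_0}\bigr).
$$

Here $G$ collects the terms of degree one or two in which all factors are unconjugated or all are conjugated. Their spectra lie in $\{|\omega|\ge3W_0\}$, so they are orthogonal to every $\varphi_{w,i}$.

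Next, $|\Theta_{k,a}|^2=\delta^2|p_k|^2(\xi_*+\xi_a)^2$. The last factor has spectrum in $[-2W_0,2W_0]$, and the nonzero frequencies of $|p_k|^2$ have magnitude at least $4W_0$. Only the mean $\mu$ therefore contributes to the inner product with $\varphi_{w,i}$.

In that inner product, replacing $\xi_*$ by 1 causes an error that vanishes as $n\to\infty$. Also, $\langle1,\varphi_{w,i}\rangle=0$ and $\langle\xi_a,\varphi_{w,i}\rangle=a_{w,i}$. Hence the continuous map $T_k$ defined by

$$
T_k(a)_{w,i}\triangleq-\frac{\langle F(\Theta_{k,a}),\varphi_{w,i}\rangle}{\delta^2\mu}
$$

satisfies

$$
|T_k(a)_{w,i}-2a_{w,i}|\le C\rho^2+C\delta D^{3r_0+1}+o(1)\le\rho. \tag{24}
$$

For the last inequality, we first choose $\rho$ small, then $c$ large, and then $n$ large.

Given its own sequence $s_k$, user $k$ forms the target array $y$ with $y_{k,i}=\rho s_k[i]$ and $y_{w,i}=0$ for $w\ne k$. By (24), the map

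$$
a\mapsto\tfrac12\bigl(y-(T_k(a)-2a)\bigr)
$$

sends the finite-dimensional compact convex set $\mathcal A$ into itself. Brouwer's theorem gives a fixed point $a$, at which $T_k(a)=y$. The waveform $\Theta_k\triangleq\Theta_{k,a}$ depends only on $s_k$ and satisfies

$$
\langle F(\Theta_k),\varphi_{w,i}\rangle=\begin{cases}-\delta^2\mu\rho\,s_k[i],&w=k,\\0,&w\ne k.\end{cases} \tag{25}
$$

*Step 3: All users together.* Let $\Theta=\sum_k\Theta_k$ and fix $t$. For every $k$ except at most one, the angle $\Lambda t-2\pi k/K$ is at distance at least $\pi/K$ from $2\pi\mathbb Z$. For these $k$ and all $l\le r_0$,

$$
|p_k^{(l)}(t)|\le CD^l\cos^{D-l}\left(\frac{\pi}{2K}\right)\le\frac{CD^l}{c}.
$$

Their waveforms thus satisfy $|\Theta_k^{(l)}(t)|\le C\delta D^{r_0}/c$.

The value $F(\Theta)(t)$ is a fixed smooth function of $\Theta(t),\dots,\Theta^{(r_0)}(t)$. This function vanishes at zero and is Lipschitz on bounded sets. Therefore, for large $c$,

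$$
\sup_t\Bigl|F(\Theta)(t)-\sum_kF(\Theta_k)(t)\Bigr|\le\frac{C\delta D^{r_0}}{c}\le\frac1c. \tag{26}
$$

Equations (25) and (26) give (11) for all $K$ users, with $\Gamma=-c\delta^2\mu\rho$. For large $c$, we have $c^{1-5\epsilon}\le|\Gamma|\le c$.

*Step 4: The input constraints.* Let $u_k$ be the pre-emphasis of $\Theta_k$. The users transmit

$$
X_1=\chi\,(c+u_1),\qquad X_k=\chi\,u_k\quad(k\ge2).
$$

These waveforms vanish outside $[0,n]$. By (7) and (23), $|u_k|\le e^{-(\Lambda-W_0)S(0)}\le\eta$, so the peak constraints hold.

Each $\chi u_k$ has total energy at most $n\eta^2$. The energy of $c\chi$ outside $\mathcal B_1$ is at most $c^2\|\chi'\|_2^2/\epsilon^2$, which vanishes as $n\to\infty$. Hence the masks are satisfied for large $P$ and $n$.

Finally, (7) gives $\|(1-\chi)\sum_ku_k\|_{H^1}=O(\ell^{-3/2})$ for fixed $c$, so (8) holds. By Lemma 2, all users simultaneously achieve

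$$
(1-\epsilon)^3(1-5\epsilon)\log P-C
$$

bit/sym. Since $\epsilon$ is arbitrary, this proves the inner bound. Theorem 1 then gives $\mathcal D_K=[0,1]^K$. ∎

To obtain Remark 1, add the fixed waveform $c^{-2}\sum_{i\in\mathcal J}\varphi_{k,i}$ to each $\Theta_k$. This changes $F(\Theta)$ by $O(c^{-2})$, so (11) still holds. After pre-emphasis, the added waveform lies in $\mathcal B_k$ and has energy at least $nc^{-4}e^{-2W_0S(0)}/C$. The out-of-band energy is at most $Cne^{-2(\Lambda-W_0)S(0)}+o(n)$. By (23), its ratio to the codeword energy is less than $\eta$ for large $P$ and $n$.

## Appendix E: Proof of Theorem 3

The outer bound is Theorem 1. For the inner bounds, let $\mathcal S$ be the set of users that send data, and let $\delta\le c^{-1/3}$. Put

$$
\Theta_k=\delta\sum_{i\in\mathcal J}s_k[i]\varphi_{k,i}\quad(k\in\mathcal S),\qquad\Theta_k=0\quad(k\notin\mathcal S).
$$

For large $c$, the sum $\Theta=\sum_k\Theta_k$ is admissible, and its derivatives up to order $r_0$ are $O(\delta)$.

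Let $u_k$ be the pre-emphasis of $\Theta_k$. Put $f_1=c\chi+u_1$ and $f_k=u_k$ for $k\ge2$. User $k$ sends the symbols

$$
x_k[i]=e^{-\jmath\omega_ki}f_k(i),\qquad i=1,\dots,n.
$$

By (7), $|x_k[i]|\le c+1\le\sqrt P$.

We next verify (8) for fixed $c$. Each $u_k$ has spectrum in $\mathcal B_k$ and so equals its full sampling series. By (7), dropping the samples outside $\{1,\dots,n\}$ changes it by $O(\ell^{-3/2})$ in $H^1$.

The sampling series of $\chi$ has Fourier transform $\sum_{l\in\mathbb Z}\hat\chi(\omega+2\pi l)$ on $\mathcal B_1$, and zero elsewhere. We have $|\hat\chi(\omega)|\le C/(\ell\omega^2)$, and every frequency outside $\mathcal B_1$ has magnitude at least $\epsilon$. This series therefore differs from $\chi$ by $O(1/\ell)$ in $H^1$. Hence (8) holds for large $n$.

First let $\mathcal S$ contain all the users. Since $F(\Theta)=\jmath(\Theta+\bar\Theta)+O(\delta^2)$ and $\bar\Theta$ has only negative frequencies,

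$$
c\,\langle F(\Theta),\varphi_{k,i}\rangle=\jmath c\delta\,s_k[i]+O(c\delta^2). \tag{27}
$$

Choose $\delta=c^{-1/2}$. Then (11) holds with $|\Gamma|^2=c=\sqrt P/2$. Lemma 2 gives pre-log $(1-\epsilon)^3/2$ to every user.

Now let $\mathcal S=\{k:k\ge K/2+1\}$. The pulses of these users have spectra in $(W_0/2,W_0)$. Each quadratic term of $F(\Theta)$ has frequencies of magnitude either less than $W_0/2$ or greater than $W_0$, so it is orthogonal to these pulses. The error in (27) thus improves to $O(c\delta^3)$ for $k\in\mathcal S$.

Choose $\delta=c^{-1/3}$. Then (11) holds with $|\Gamma|^2=c^{4/3}$, and Lemma 2 gives pre-log $2(1-\epsilon)^3/3$ to every user in $\mathcal S$. Letting $\epsilon\to0$ completes the proof. ∎
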